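\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\delta t}
\newcommand{\dx}{\delta x}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Convolutional Networks for Quadratic PDEs:\\ Exact Representation by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that reproduces a numerical scheme exactly also has the accuracy of that scheme. Celledoni, Jackaman, Murari, and Owren proved that a two-layer convolutional network with squared ReLU activation and $4+6I$ channels reproduces any $3\times3$ finite difference semi-discretization made of a linear term and $I$ quadratic interactions. Their proof assembles the weights term by term. We give a self-contained proof of a few lines, which regards the whole vector field as one quadratic form and completes the square. The same lines lower the number of channels to $\min\{4I+4,20\}$. A separate argument shows that this number is optimal for every $I$, and finds the least width for each individual scheme. For the Fisher equation, it is six.
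\end{abstract}

\section{Introduction}

Finite difference schemes for partial differential equations (PDEs) and convolutional neural networks (CNNs) are built from the same operation, a small stencil applied at every point of a grid. This link has been used to learn PDEs from data \cite{long} and to design network architectures \cite{ruthotto}. It also raises a question of expressivity: how large must a CNN be to contain a given scheme?

In \cite[Theorem 1]{cjmo}, the authors show that two layers and $4+6I$ channels with activation $\sigma_2(t)=\max\{0,t\}^2$ suffice for schemes with $I$ quadratic interactions. They derive a four-channel identity for the linear term and a six-channel identity for each product, and then list the filters, biases, and output weights that put these blocks together. Our goal is a simpler proof of this theorem. We use the bias as one more variable, so that the entire scheme becomes a single quadratic form, and hence a linear combination of squares. The only function we then have to build from $\sigma_2$ is $t^2$. Linear and quadratic terms are not distinguished, and there are no blocks to assemble.

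The closest earlier tool is due to Li, Tang, and Yu \cite[Lemma 2.1]{lty}. They realize $t^2$ with two neurons and $xy$ with four, and they observe that $x$ is the case $y=1$. Applying their product identity to each term already shortens the proof in \cite{cjmo} and gives $4I+4$ channels. That argument also takes only a few lines, and we claim no saving in length over it. The difference is that we need neither a product identity nor a term-by-term construction. For this reason, our width stays bounded as $I$ grows.

The ingredients of our proof are classical. The reduction of a quadratic form to squares goes back to Lagrange. It is a standard tool for networks with activation $t^2$ \cite{venturi}, where the least width for a quadratic form is its rank, see \cite{arefin}. It has also been used to split quadratic filters into squares of linear ones \cite{rajan,oozeer}. Our lower bound isolates one hyperplane of non-smoothness at a time, as in \cite[Lemma 4.4]{hwx} and, for minimal ReLU networks, in \cite{lindsey}. Our contribution is to apply these ideas to the representation theorem of \cite{cjmo}, and to obtain its sharp form.

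The paper is organized as follows. Section \ref{se:setting} fixes the schemes and the networks. Section \ref{se:repr} contains the complete proof of the representation theorem and its consequence for the one-step error. Section \ref{se:optimal}, which that proof does not use, determines the least number of channels. Section \ref{se:conc} concludes.

\section{Convolutional networks for semi-discretized PDEs}\label{se:setting}

\subsection{The vector field and its parametrization}

For $U\in\R^{p\times p}$ and $K\in\R^{3\times3}$, the entry of $K*U\in\R^{p\times p}$ at a pixel is the Frobenius inner product of $K$ with the $3\times3$ patch of $U$ centered there, with periodic padding. Products $\odot$, squares, and activation functions act entry-wise, and scalars are identified with constant matrices. For a PDE with $I\geq0$ quadratic interactions, the method of lines with $3\times3$ stencils gives $\dot U=F(U)$, where
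\begin{equation}\label{eq:F}
F(U)=L*U+\sum_{i=1}^I\beta_i\,(D_{2i-1}*U)\odot(D_{2i}*U),
\end{equation}
with $L,D_1,\dots,D_{2I}\in\R^{3\times3}$ and $\beta_i\in\R$.

A network with $C$ channels has parameters $\theta=(\mathcal K,\mathcal H,b_1,b_2)$, where
\[
\mathcal K\in\R^{C\times1\times3\times3},\qquad \mathcal H\in\R^{1\times C\times1\times1},\qquad b_1\in\R^C,\qquad b_2\in\R.
\]
Its second layer has $1\times1$ filters, so the $\mathcal H_{1,j}$ are scalars and the network is
\begin{equation}\label{eq:net}
F_\theta(U)=\mathcal H*\sigma_2(\mathcal K*U+b_1)+b_2
=\sum_{j=1}^C\mathcal H_{1,j}\,\sigma_2\big(\mathcal K_{j,1}*U+(b_1)_j\big)+b_2 .
\end{equation}
We say that $F_\theta$ represents $F$ if $F_\theta(U)=F(U)$ for every $U\in\R^{p\times p}$.

\subsection{Splitting of the one-step error}

Let $U^0$ and $u^1$ be the grid values of a PDE solution at times $0$ and $\dt$, on a mesh of size $\dx$. Let $U^1=u^1+\varepsilon^1$ be the observed snapshot. We write $\Phi_F^{\dt}$ for the exact flow of $F$, and $\Psi_F^{\dt}$ for one step of a numerical method applied to $F$. The triangle inequality gives
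\begin{equation}\label{eq:split}
\begin{split}
\big\|U^1-\Psi^{\dt}_{F_\theta}(U^0)\big\|
\leq{}&\|\varepsilon^1\|
+\underbrace{\big\|u^1-\Phi_F^{\dt}(U^0)\big\|}_{\text{spatial error}}
+\underbrace{\big\|\Phi_F^{\dt}(U^0)-\Psi_F^{\dt}(U^0)\big\|}_{\text{time-stepping error}}\\
&+\big\|\Psi_F^{\dt}(U^0)-\Psi_{F_\theta}^{\dt}(U^0)\big\|.
\end{split}
\end{equation}
This is the splitting used in \cite{cjmo}. Only its last term involves the network.

\section{Exact representation by completing the square}\label{se:repr}

We use two elementary facts. The first is $t^2=\sigma_2(t)+\sigma_2(-t)$. The second is that every real quadratic form in $n$ variables can be written as
\begin{equation}\label{eq:squares}
q=\lambda_1y_1^2+\dots+\lambda_ny_n^2,
\end{equation}
with real numbers $\lambda_j$ and linear forms $y_j$. Indeed, if $q\neq0$, choose coordinates in which $q$ takes a value $\lambda\neq0$ on the first basis vector. Then $q=\lambda x_1^2+2\lambda x_1m+\tilde q=\lambda(x_1+m)^2+(\tilde q-\lambda m^2)$, where the linear form $m$ and the quadratic form $\tilde q$ involve only $x_2,\dots,x_n$. Induction on $n$ gives \eqref{eq:squares}.

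\begin{theorem}\label{thm:repr}
Let $F$ be as in \eqref{eq:F}, and let $C\geq\min\{4I+4,20\}$. Then some network \eqref{eq:net} with $C$ channels represents $F$. In particular, this holds for $C=4+6I$.
\end{theorem}

\begin{proof}
The maps $U\mapsto K*U+c$ form a vector space of dimension at most $10$. In it, the maps $1,\,L*U,\,D_1*U,\dots,D_{2I}*U$ span a subspace with a basis $X_1,\dots,X_n$, where $n\leq\min\{2I+2,10\}$. Since $L*U=1\odot(L*U)$, we have $F=q(X_1,\dots,X_n)$ for a real quadratic form $q$, evaluated entry-wise. By \eqref{eq:squares},
\[
F=\sum_{j=1}^n\lambda_jY_j^2=\sum_{j=1}^n\big(\lambda_j\,\sigma_2(Y_j)+\lambda_j\,\sigma_2(-Y_j)\big),
\]
where each $Y_j$ is a linear combination of $X_1,\dots,X_n$, and so has the form $U\mapsto K_j*U+c_j$. This is a network \eqref{eq:net} with $2n\leq C$ channels. Give any remaining channels weight zero.
\end{proof}

The case $C=4+6I$ is \cite[Theorem 1]{cjmo}, with the same filter shapes and activation function. The proof remains constructive, since the weights are found by finitely many arithmetic operations. The companion result for linear PDEs, \cite[Theorem 2]{cjmo}, is the two-channel identity $L*U=\mathrm{ReLU}(L*U)-\mathrm{ReLU}(-L*U)$.

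The error estimate of \cite[Corollary 1]{cjmo} now follows under the same assumptions on the discretization, with a network whose size is bounded independently of the PDE.

\begin{corollary}
Suppose that the spatial error in \eqref{eq:split} is $\mathcal O(\dx^2)$, and that $\Psi^{\dt}$ has order $r$, so that the time-stepping error is $\mathcal O(\dt^{r+1})$. Then some network \eqref{eq:net} with $\min\{4I+4,20\}$ channels satisfies
\[
\big\|U^1-\Psi^{\dt}_{F_\theta}(U^0)\big\|\leq\|\varepsilon^1\|+\mathcal O(\dx^2)+\mathcal O(\dt^{r+1}),
\]
with the error constants of the underlying scheme.
\end{corollary}

\begin{proof}
Choose $F_\theta=F$ by theorem \ref{thm:repr}. The last term of \eqref{eq:split} then vanishes.
\end{proof}

\begin{remark}
The only property of convolution used above is that $K*U$ is linear in $K$. The proof therefore applies to other paddings, to any spatial dimension, and to stencils with any number $s$ of entries. It gives $\min\{4I+4,2s+2\}$ channels.
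\end{remark}

\section{Optimality of the number of channels}\label{se:optimal}

We now show that nothing is lost by working with squares. Let $p\geq3$, so that the patch of $U$ at a fixed pixel, read as a vector $x$, ranges over all of $\R^9$. At every pixel, the entry of $F(U)$ is the same polynomial of the patch,
\[
P(x)=x^TQx+\ell^Tx,\qquad Q=Q^T\in\R^{9\times9},\quad\ell\in\R^9.
\]

\subsection{The least width for a given scheme}

\begin{theorem}\label{thm:min}
Let $p\geq3$ and $\rho=\rank Q$. The least number of channels of a network \eqref{eq:net} representing $F$ is $2\rho$ if $\ell\in\range Q$, and $2\rho+4$ otherwise.
\end{theorem}

\begin{proof}
We first claim that $C$ channels suffice if and only if, for some $c\in\R$, the polynomial $P-c$ is a linear combination of at most $C/2$ squares of affine functions. Such a combination gives a network with $b_2=c$, because $t^2=\sigma_2(t)+\sigma_2(-t)$.

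Conversely, suppose that $P=c+\sum_{j=1}^Ch_j\sigma_2(a_j)$ on $\R^9$, with $a_j$ affine. Absorb the channels with constant $a_j$ into $c$, and group the others by the hyperplane $\{a_j=0\}$. Within a group, all $a_j$ are nonzero multiples of one affine function $a$. Since $\sigma_2(\mu t)=\mu^2\sigma_2(t)$ for $\mu>0$, the group sums to
\[
\gamma_+\sigma_2(a)+\gamma_-\sigma_2(-a)=\gamma_-a^2+(\gamma_+-\gamma_-)\,\sigma_2(a),
\]
where $\gamma_+$ comes from the positive multiples and $\gamma_-$ from the negative ones. Take a point of $\{a=0\}$ that lies on none of the finitely many other hyperplanes. Near it, $P$ and all the other groups are polynomials, whereas $\sigma_2(a)$ is not twice differentiable. Hence $\gamma_+=\gamma_-$. Each group thus contributes a multiple of one square, and it has at least two channels unless that multiple is zero. This proves the claim.

Next, write
\[
P(x)-c=z^TA_cz,\qquad z=\begin{bmatrix}x\\1\end{bmatrix},\qquad
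A_c=\begin{bmatrix}Q&\ell/2\\ \ell^T/2&-c\end{bmatrix}.
\]
Comparing coefficients, $P-c=\sum_j\lambda_j(v_j^Tz)^2$ holds exactly when $A_c=\sum_j\lambda_jv_jv_j^T$. Such a sum needs at least $\rank A_c$ terms, and an eigendecomposition attains this number. The least width is therefore $2\min_c\rank A_c$.

If $\ell=2Qw$, row and column operations turn $A_c$ into $\operatorname{diag}(Q,-c-w^TQw)$, so the least rank is $\rho$. If $\ell\notin\range Q$, the first nine rows of $A_c$ have rank $\rho+1$. The last row is independent of them, because $\ell^T$ is not in the row space of $Q$. In this case $\rank A_c=\rho+2$ for every $c$.
\end{proof}

\begin{corollary}
For every $p\geq3$ and $I\geq0$, some vector field \eqref{eq:F} requires $\min\{4I+4,20\}$ channels.
\end{corollary}

\begin{proof}
Put $J=\min\{I,4\}$. Choose filters with a single nonzero entry, and $\beta_i=0$ for $i>J$, so that $P(x)=x_9+\sum_{i=1}^Jx_{2i-1}x_{2i}$. Then $\rho=2J$ and $\ell=e_9\notin\range Q$. By theorem \ref{thm:min}, the least width is $4J+4$.
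\end{proof}

\subsection{Fisher equation}

Consider $\partial_tu=\alpha\Delta u+u(1-u)$ with $\alpha>0$, discretized with the five-point Laplacian. Here $F(U)=L*U-U^2$, where $L$ includes both the diffusion and the linear reaction term. The range of $Q$ is spanned by the coordinate vector of the central pixel, while $\ell$ has nonzero entries at the four neighbors. The least width is therefore six. It is attained by spending two channels on each square in
\[
F(U)=\tfrac14(L*U+1)^2-\tfrac14(L*U-1)^2-U^2.
\]
The construction in \cite{cjmo} uses ten channels for this equation.

\section{Conclusion and further work}\label{se:conc}

Once the constant $1$ is counted as a variable, the representation theorem of \cite{cjmo} reduces to completing the square in a single quadratic form. This gives the optimal width $\min\{4I+4,20\}$, so the network need not keep growing with the number of interactions.

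Our lower bound concerns equality on all of $\R^{p\times p}$ and a second layer with $1\times1$ filters. The experiments in \cite{cjmo} use larger filters in both layers, which allows neighboring pixels to share squares. It would be interesting to find the least width in that setting, and to test whether the narrower networks are as easy to train.

\begin{thebibliography}{10}

\bibitem{long}
Z.~Long, Y.~Lu, X.~Ma, and B.~Dong.
PDE-Net: Learning PDEs from data. arXiv:1710.09668.

\bibitem{ruthotto}
L.~Ruthotto and E.~Haber.
Deep neural networks motivated by partial differential equations. arXiv:1804.04272.

\bibitem{cjmo}
E.~Celledoni, J.~Jackaman, D.~Murari, and B.~Owren.
Predictions based on pixel data: Insights from PDEs and finite differences. arXiv:2305.00723.

\bibitem{lty}
B.~Li, S.~Tang, and H.~Yu.
Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. arXiv:1903.05858.

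\bibitem{venturi}
L.~Venturi, A.~S.~Bandeira, and J.~Bruna.
Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.

\bibitem{arefin}
M.~R.~Arefin, F.~Heidari, I.~Rish, and G.~Rabusseau.
CP-MLPs: A tensor-rank theory of tied and untied MLP blocks. arXiv:2611.13647.

\bibitem{rajan}
K.~Rajan, O.~Marre, and G.~Tka\v{c}ik.
Learning quadratic receptive fields from neural responses to natural stimuli. arXiv:1209.0121.

\bibitem{oozeer}
N.~Oozeer, S.~Erisken, and A.~Rigg.
Bilinear convolution decomposition for causal RL interpretability. arXiv:2412.00944.

\bibitem{hwx}
K.~Hu, J.~Wang, and J.~Xu.
ReLU$^k$ neural de Rham complexes. arXiv:2607.22478.

\bibitem{lindsey}
K.~A.~Lindsey.
The geometry of limits in ReLU function spaces. arXiv:2610.33779.

\end{thebibliography}

\end{document}
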